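# Arbitrage-Free Contract Functions Are Rigid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contract function pays each of $m$ experts according to all of their forecasts and the outcome. Neyman and Roughgarden found a strictly proper contract function under which no coalition can make a riskless profit by misreporting. They asked whether one can also prevent *expected arbitrage*, a misreport that every member of the coalition expects to be profitable.

For a binary event and $m\ge 15$, we classify the smooth arbitrage-free contract functions with positive curvature. Each is generated by one convex function of a weighted sum of the reports, after a projective change of coordinates. It follows that, in this class, Brier's rule is the only symmetric scoring rule that can be protected from arbitrage, and that payments of order $m^2$ are necessary. The same underlying argument answers Neyman and Roughgarden's question negatively for all continuous contract functions with $m\ge16$ and any number of outcomes. Neither theorem assumes that the experts are treated symmetrically.

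## 1. Introduction

Consider a city that asks several hydrologists for the probability that its river will flood. To get honest answers, the city can pay each of them with a strictly proper scoring rule. Brier's quadratic rule $s_{\rm quad}$ [Bri50], for example, pays $1-2(1-q)^2$ to an expert who gave probability $q$ to the realized outcome.

Such payments reward collusion [Fre83]. Two experts who honestly report 20% and 60% earn a total of $0.40$ if there is a flood and $1.20$ otherwise. If both report 40%, they earn $0.56$ and $1.36$. Chun and Shachter [CS11] named this *arbitrage* and asked whether it can be prevented by letting each payment depend on everyone's reports. Neyman and Roughgarden [NR22] showed that it can. For suitable $\alpha$, including every $\alpha<0$, it suffices to pay expert $k$

$$s_{\rm quad}(p_k;j)-(m-1)^2\,s_{\rm quad}(\bar p_{-k};j)+\alpha\,\bar p_{-k,j}. \tag{1}$$

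Here $j$ is the outcome, $\bar p_{-k}$ is the average of the other reports, and $\bar p_{-k,j}$ is the probability that this average gives to $j$.

This solution has drawbacks. It is tied to Brier's rule, and its payments grow like $m^2$. A coalition's total depends only on its average report, so its members can conceal their disagreement for free. It can also be exploited with a coin. Suppose that $m=3$ and all three experts believe 50%. If they flip a fair coin to decide whether all report 10% or all report 90%, their expected total rises by $2.88$ *under each outcome*.

A principal would like to know whether a better design avoids these problems. We show that there is very little room for other designs.

1. **Classification (Theorem 4.1).** For two outcomes and $m\ge15$, every smooth arbitrage-free contract function with positive curvature is given by one explicit formula. Its only free ingredients are finitely many constants and a convex function of one variable.

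2. **Consequences (Section 5).** In this class, the dependence on an average, the role of Brier's rule and the size of the payments are all forced. So is the coin-flip attack, if smoothness and positive curvature extend to reports of 0 and 1. When those reports are excluded, the formula yields a new bounded contract function that resists all randomized arbitrage.

3. **Expected arbitrage (Theorem 6.1).** For $m\ge16$ and any number of outcomes, every continuous strictly proper contract function allows a misreport that all members of some coalition strictly prefer. This theorem needs no differentiability or curvature assumption.

## 2. Related Work

Freeman, Pennock, Peters and Waggoner [FPPW20] gave a strictly proper arbitrage-free contract function for a binary event, with reports bounded away from 0 and 1. It is built from a convex function of the sum of the reports. Neyman and Roughgarden [NR22] removed the restriction on reports and allowed any number of outcomes. The idea of making a coalition's total depend only on the sum of its reports comes from these two papers. Theorem 4.1 shows that a version of this idea is necessary.

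Edwards [Edw24] proposed to prevent expected arbitrage by placing the experts in random pairs, or in a random ring, and subtracting a neighbor's Brier score from each expert's own. Averaged over the principal's randomness, both schemes pay $s_{\rm quad}(p_k;j)-\frac1{m-1}\sum_{i\ne k}s_{\rm quad}(p_i;j)$. For $m\ge3$, two experts who disagree still gain in expectation by averaging their reports, so these schemes do not conflict with Theorem 6.1. With three experts, Edwards's ring in a *fixed* order is free of expected arbitrage. Some lower bound on $m$ is therefore needed in that theorem.

Chen et al. [CDPV14] study a different kind of arbitrage, available to a single participant in a wagering mechanism. Savage [Sav71] and Selten [Sel98] characterize Brier's rule by axioms about one forecaster, whereas Corollary 5.1 characterizes it by resistance to collusion. Theorem 4.1 is similar in spirit to Roberts's theorem [Rob79], in which incentive constraints also force a weighted sum, but the settings and proofs differ.

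## 3. Preliminaries

**Contract functions.** There are $m$ experts and $n$ outcomes. A *profile* $P=(p_1,\dots,p_m)$ lists one distribution over outcomes for each expert. A *contract function* pays $\Pi_k(P;j)\in\mathbb R$ to expert $k$ under outcome $j$. It is *strictly proper* if, whatever the others report, each expert's expected payment is uniquely maximized by reporting their belief.

For a coalition $C\subseteq[m]$ we write $\Pi_C=\sum_{k\in C}\Pi_k$, and we abbreviate $C\cup\{k\}$ to $C+k$.

**Arbitrage.** A *deviation* by $C$ from $P$ is a profile $Q$ that agrees with $P$ outside $C$. Its *gain* under outcome $j$ is $\Pi_C(Q;j)-\Pi_C(P;j)$.

- An *arbitrage* is a deviation whose gain is nonnegative under every outcome and positive under some outcome.
- A *randomized arbitrage* is a lottery over deviations whose mean gain has the same property.
- An *expected arbitrage* is a deviation whose gain has nonnegative expectation under $p_i$ for every $i\in C$, and positive expectation for some $i\in C$. It is *strict* if all these expectations are positive.

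**Two outcomes.** When $n=2$ we call the outcomes 0 and 1, and $p_k$ is the reported probability of outcome 1. Reports lie in $(0,1)$ unless we say otherwise. This convention only weakens the hypotheses of our theorems.

We identify a pair of payments with the affine function
$$\Pi_k(P;t)=(1-t)\,\Pi_k(P;0)+t\,\Pi_k(P;1),$$
its expected value under belief $t$. Thus $\Pi_k(P)$ lies in the two-dimensional space $\mathcal A$ of affine functions of $t$. We give $\mathcal A$ the norm $\|a+bt\|=|a|+|b|$ and fix a determinant on it. Two elements of $\mathcal A$ with a common zero are linearly dependent; we call linearly dependent elements *parallel*.

If $\Pi$ is strictly proper and smooth ($C^\infty$), the first-order condition for truthful reporting gives
$$\frac{\partial \Pi_k}{\partial p_k}(P;t)=\kappa_k(P)\,(t-p_k)$$
with $\kappa_k\ge0$. The *curvature* $\kappa_k$ measures the strength of expert $k$'s incentive. It equals $4$ for Brier's rule and for (1). We call $\Pi$ *regular* if it is smooth and strictly proper and every $\kappa_k$ is positive everywhere.

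## 4. A Classification of Arbitrage-Free Contract Functions

Throughout this section $n=2$.

**Theorem 4.1.** *Let $m\ge15$, and let $\Pi$ be regular and arbitrage-free. Then there are constants $\gamma\in[-1,1]$, $\beta$, $c_k(j)$ and $w_k\ne0$, and a smooth function $G$ with $G''>0$, such that*
$$\Pi_k(P;j)=e(j)\big(G(S)-w_ky_kG'(S)\big)+(2j-1)\big(w_kG'(S)+\beta(S-w_ky_k)\big)+c_k(j), \tag{2}$$
*where*
$$e(t)=1+\gamma(2t-1),\qquad y_k=\frac{2p_k-1}{e(p_k)},\qquad S=\sum_{k}w_ky_k .$$

Formula (1) is the case $\gamma=0$, $w_k=1$, $G(S)=S^2/2$ and $\beta=\frac{\alpha}{2(m-1)}-m$.

The converse comes down to a sign condition. Every contract function of the form (2) is regular, with
$$\kappa_k=\frac{4w_k^2\,G''(S)}{e(p_k)^3}. \tag{3}$$
Write $w_C=\sum_{k\in C}w_k$ and $S_C=\sum_{k\in C}w_ky_k$. With the other reports fixed, $\Pi_C$ depends only on $S_C$, and its derivative in $S_C$ is
$$V_C(t)=e(t)\big((|C|-1)G'(S)-S_CG''(S)\big)+(2t-1)\big(w_CG''(S)+(|C|-1)\beta\big). \tag{4}$$
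For (2) to be arbitrage-free, it is necessary that $V_C(0)V_C(1)\le0$ for all coalitions and profiles. The strict inequality is sufficient, because the totals under the two outcomes then move in opposite directions.

The proof of Theorem 4.1 has two parts. Linear algebra shows that, at a typical profile, all experts affect the payments of others in the same way up to scale. We then integrate this relation.

Let $J^i=\partial\Pi/\partial p_i\in\mathcal A^m$. For any $J\in\mathcal A^m$, write $J_C=\sum_{k\in C}J_k$. If there is no arbitrage, the span of $\{J^i_C:i\in C\}$ contains no function that is positive at both 0 and 1. Hence there is a number $\mu_C\in[0,1]$ with
$$J^i_C(\mu_C)=0\qquad\text{for all } i\in C. \tag{5}$$

We will reuse these equations without differentiability in Section 6, so we study them abstractly.

- A *price system* assigns a real number $\mu_C$ to each nonempty coalition.
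- A *direction for $i$* is a vector $J\in\mathcal A^m$ with $J_C(\mu_C)=0$ for every $C\ni i$.
- A set $L$ of experts is *aligned at $\mu$* if, for all distinct $k,l\in L$, some coalition $C$ with $k\in C$ and $l\notin C$ has $\mu_C=\mu_{C+l}=\mu$. In that case every direction $J$ for $k$ satisfies $J_l(\mu)=0$.
- A family $J^1,\dots,J^m$ *factors* if there are nonzero numbers $\lambda_i$ such that, for every $C$, the function $J^i_C/\lambda_i$ is the same for all $i\in C$.

By comparing coalitions of sizes two and three, a family factors exactly when there are $v_1,\dots,v_m,E\in\mathcal A$ with
$$J^i_k=\lambda_iv_k\quad(k\ne i),\qquad J^i_i=\lambda_i(v_i-E). \tag{6}$$

**Lemma 4.2.** *Let $m\ge9$, and take a price system with no aligned set of $m-6$ experts. If each expert $i$ has a nonzero direction $J^i$, then these directions are unique up to scale and they factor.*

*Proof.* Fix a pair $T$ of experts. A *$T$-solution* is a function $D_C=D_T+\sum_{k\in C\setminus T}D_k$ of the coalitions $C\supseteq T$, with values in $\mathcal A$, such that $D_C(\mu_C)=0$ for all such $C$.

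*Step 1: a nonzero $T$-solution has $D_k\ne0$ for at least five $k\notin T$.* Otherwise $L=\{k\notin T:D_k=0\}$ has at least $m-6$ members. Choose $K\supseteq T$ disjoint from $L$ with $D_K\ne0$. For every $L'\subseteq L$, the number $\mu_{K\cup L'}$ is the unique zero of $D_K$. So $L$ is aligned, a contradiction.

*Step 2: no nonzero $T$-solution has the form $D_C=\zeta(C)V$ with $V\in\mathcal A$ fixed.* Suppose one does, and write $D_k=\zeta_kV$. Let $K$ maximize $|\zeta(K)|$. Then
$$2|\zeta(K)|\ge\max\zeta-\min\zeta=\sum_{k\notin T}|\zeta_k|.$$
Let $L$ consist of the experts outside $T$, except for three with the largest $|\zeta_k|$. For distinct $k,l\in L$,
$$|\zeta_k|+|\zeta_l|\le\tfrac25\sum_{r\notin T}|\zeta_r|<|\zeta(K)|.$$
So $\zeta$ is nonzero at both $C=(K+k)\setminus\{l\}$ and $C+l$, and both $\mu_C$ and $\mu_{C+l}$ equal the zero of $V$. Thus $L$ is an aligned set of size $m-5$, a contradiction.

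*Step 3: any two $T$-solutions are linearly dependent.* Suppose that $D$ and $D'$ are independent. We have $\det(D_C,D'_C)=0$ for all $C\supseteq T$. Taking the second difference in two experts $k\ne r$ outside $T$ gives
$$\det(D_k,D'_r)+\det(D_r,D'_k)=0 .$$
So the vectors $(D_k,D'_k)\in\mathcal A^2\cong\mathbb R^4$ are pairwise orthogonal for a symmetric bilinear form. By Step 1, at least five are nonzero. Pairwise orthogonal vectors are independent if none is orthogonal to itself. Hence some nonzero $(D_r,D'_r)$ has $\det(D_r,D'_r)=0$.

After a change of basis in the span of $D$ and $D'$, we may assume $D_r\ne0$ and $D'_r=0$. Comparing the determinant equations for $C$ and $C+r$ now shows that every $D'_C$ is a multiple of $D_r$. This contradicts Step 2.

*Step 4: conclusion.* A direction $J$ for $i$ restricts to an $\{i,l\}$-solution. If this restriction is zero, then $J_k=0$ for $k\ne i,l$, and $J_i=-J_l$. Step 1, applied to another pair $\{i,l'\}$, then forces $J=0$. So restriction is injective, and Step 3 gives uniqueness.

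Step 3 also gives nonzero numbers $\rho_{li}$ with $J^l_C=\rho_{li}J^i_C$ for all $C\supseteq\{i,l\}$. By Step 1, $J^i_C$ is nonzero for some $C$ containing any three given experts $i,l,r$. Hence $\rho_{ri}=\rho_{rl}\rho_{li}$, and we can write $\rho_{li}=\lambda_l/\lambda_i$. ∎

We now return to the derivatives of $\Pi$. Say that $\Pi$ has *normal form* on an open set if there are

- linearly independent $e,f\in\mathcal A$ with $e(p_k)>0$ on the set, for every $k$,
- constants $\beta$ and $w_k\ne0$, and
- smooth real functions $g$ and $h>0$ of the profile,

such that, in the coordinates $y_k=f(p_k)/e(p_k)$ and with $S=\sum_k w_ky_k$,
$$\begin{gathered}
\frac{\partial\Pi_k}{\partial y_i}=w_i\big(v_k-\mathbf 1_{k=i}E\big),\qquad dg=h\,dS,\\
\text{where}\quad E=ge+\beta f,\qquad v_k=E+w_kh\,(f-y_ke).
\end{gathered} \tag{7}$$
This is the differential version of (2).

In the next three lemmas, $\Pi$ is regular and arbitrage-free and $m\ge9$. Their proofs are in Appendix A.

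**Lemma 4.3.** *If the derivatives of $\Pi$ factor throughout a nonempty open set, then $\Pi$ has normal form on some nonempty open subset.*

**Lemma 4.4.** *Suppose that the derivatives factor on a dense open subset of a connected open set $U$. Then $\Pi$ has normal form on $U$. On any open subset, the function $e$ and the vector $w$ are unique up to scale. Moreover, $g$ and $h$ extend smoothly to a neighborhood of the closure of $U$ in $(0,1)^m$, and $h$ and all $e(p_k)$ stay positive on that closure.*

**Lemma 4.5.** *If $\Pi$ has normal form with equal weights $w_k$ on some nonempty open set, then it has normal form on all of $(0,1)^m$ with the same $e$. In particular, $e$ has no zero in $(0,1)$.*

*Proof of Theorem 4.1.* We first rule out large aligned sets.

**Claim 4.6.** *Fix a set $L$ of nine experts and $\varepsilon>0$. Let $X_{L,\varepsilon}$ be the closed set of profiles at which some $\mu\in[\varepsilon,1-\varepsilon]$ satisfies $J^k_l(\mu)=0$ for all distinct $k,l\in L$. Then $X_{L,\varepsilon}$ has empty interior.*

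*Proof of Claim 4.6.* Suppose not. Fix suitable reports outside $L$ and discard those experts. This leaves a regular arbitrage-free contract function for nine experts, and an open set of profiles with distinct reports on which the stated condition holds.

At such a profile put $\lambda_k=J^k_k(\mu)=\kappa_k(\mu-p_k)$. Then $J^k_C(\mu)=\lambda_k$ for every $C\ni k$. The functions $J^k_C$ for $k\in C$ are parallel, so
$$\lambda_lJ^k_C=\lambda_kJ^l_C\qquad(k,l\in C).$$
At most one $\lambda_k$ vanishes. If one did, then $J^k_C=0$ for every $C\supsetneq\{k\}$, and so
$$J^k_k=J^k_{\{k,l\}}+J^k_{\{k,r\}}-J^k_{\{k,l,r\}}=0,$$
contrary to regularity. Hence the derivatives factor, and Lemma 4.3 gives a normal form on a smaller open set.

There, every $v_l$ vanishes at $\mu$, so $\det(v_l,v_r)=0$. Vary $y_l$ and a third coordinate $y_k$ so that $S$ stays fixed. By (7), $v_r$ is unchanged, while $v_l$ changes by a nonzero multiple of $e$. So $v_r$ is a multiple of $e$, which means $w_rh+\beta=0$.

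This holds for every $r$, so the weights are equal. The $v_r$ are distinct, so some $v_r$ is nonzero, and therefore $e(\mu)=0$. This contradicts Lemma 4.5. ∎

Now take any nonempty open set of profiles, and treat the coalitions $C$ one at a time. If all $J^i_C$ with $i\in C$ vanish on the set, put $\mu_C=1/2$. Otherwise shrink to a ball on which one such $J^i_C$ never vanishes. Its zero $\mu_C$ is continuous there. It cannot be identically 0 or identically 1, since changing $p_i$ would then alter $\Pi_C$ under exactly one outcome, which gives an arbitrage. After further shrinking, all $\mu_C$ lie in some interval $[\varepsilon,1-\varepsilon]$.

Remove the finitely many sets $X_{L,\varepsilon}$. A nonempty open set remains, and on it no nine experts are aligned. Since $m-6\ge9$, Lemma 4.2 shows that the derivatives factor there.

So the derivatives factor on a dense open set, and by Lemma 4.4, $\Pi$ has normal form on $(0,1)^m$. Since $e>0$ on $(0,1)$, we may normalize $e(t)=1+\gamma(2t-1)$ with $|\gamma|\le1$, and $f(t)=2t-1$. (The proof of Lemma 4.4 checks that such changes preserve normal form.) The domain is convex in the coordinates $y_k$, so $dg=h\,dS$ gives $g=G'(S)$ and $h=G''(S)$ for a single function $G$. The two sides of (2) now have the same derivatives, and they agree for suitable constants $c_k(j)$. ∎

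## 5. Consequences of the Classification

In Corollaries 5.1–5.4, $\Pi$ satisfies the hypotheses of Theorem 4.1.

One consequence is immediate. Any two experts can shift their reports while keeping $S$ fixed, and this changes neither their total nor anyone else's payment. So the free concealment allowed by (1) cannot be removed.

Next, suppose that the principal has chosen a scoring rule and wants to prevent arbitrage without changing any individual's incentives. With two experts this is possible for every rule [NR22]. With many experts it is not.

**Corollary 5.1.** *Suppose that $\Pi_k(P;j)=s(p_k;j)+F_k(P;j)$, where $F_k$ does not depend on $p_k$ and $s(p;1)=s(1-p;0)$. Then $s$ is a positive affine transformation of Brier's rule. If $\Pi$ is also invariant under relabeling the experts and the outcomes, then it is a positive affine transformation of (1), for some $\alpha$.*

*Proof.* The curvature (3) does not depend on the other reports, so $G''$ is constant. The symmetry of $s$ makes its curvature invariant under $p\mapsto1-p$, so $\gamma=0$. Thus $s$ has constant curvature. This determines it up to scale and an added function of the outcome, and symmetry makes that function constant.

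For the second statement, write $G(S)=aS^2/2+bS+\text{const}$. For distinct $i,l,k$, the coefficient of $y_iy_l$ in $\Pi_k$ is $aw_iw_l$. Symmetry among the experts therefore makes the weights equal, and we may rescale them to 1. The two symmetries then force $b=0$ and make $c_k(j)$ constant. The remaining parameter $\beta$ corresponds to $\alpha$. ∎

In particular, no smooth correction of this kind makes the logarithmic or spherical rule arbitrage-free.

**Corollary 5.2.** *If every curvature is at least 4, that of Brier's rule, then some expert $k$ has $\sup\Pi_k-\inf\Pi_k\ge(m-1)^2/2$.*

*Proof.* Choose $k$ with the smallest $|w_k|$, and rescale so that $|w_k|=1$. Fix $p_k=1/2$. Each other $y_i$ ranges over an interval of length at least 2, so $S$ ranges over an interval of length at least $2(m-1)$. By (3), $G''\ge1$ on this interval, so $G$ varies by at least $(m-1)^2/2$ on it. By (2), the average of expert $k$'s two payments is $G(S)$ plus a constant. ∎

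With $\alpha=-1$, the payments in (1) vary by at most $2(m-1)^2+3$. So (1) is optimal in this class up to a factor of $4+o(1)$.

**Corollary 5.3.** *The total payment $\Pi_{[m]}$ cannot be independent of the reports. In particular, the mechanism cannot be budget-balanced.*

*Proof.* Otherwise (4) at $t=1/2$ gives $(m-1)G'(S)=SG''(S)$. Differentiating at $S=0$ gives $(m-2)G''(0)=0$, which is false. ∎

**Corollary 5.4.** *If $\Pi$ is smooth with positive curvature on the closed cube $[0,1]^m$, then it admits a randomized arbitrage that uses one fair coin.*

*Proof.* The ratios $\kappa_k/\kappa_l$ are bounded, so (3) gives $|\gamma|<1$. Write $y(t)=(2t-1)/e(t)$. When all experts report $u$, equation (4) reads
$$V_C(t)=e(t)\big[b_C(u)\,(y(t)-y(u))+(|C|-1)\,\psi(u)\big],$$
where $b_C=w_CG''(S)+(|C|-1)\beta$ and $\psi=G'(S)+\beta y(u)$.

We claim that $\psi$ has a zero in $[0,1]$. Suppose that $\psi>0$ throughout, and fix a pair $C$. Since $V_C(0)V_C(1)\le0$, we have $b_C(0)<0<b_C(1)$. So $b_C(u)=0$ for some $u$. At that $u$, the function $V_C$ is positive on $[0,1]$, a contradiction. The case $\psi<0$ is the same with signs reversed.

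Take $u$ with $\psi(u)=0$. Some $C$ with $|C|\ge3$ has $b_C\ne0$. Indeed, otherwise comparing $C$ with $C+k$ gives $w_kG''+\beta=0$ for all $k$, and then $\beta=-b_C=0$, which is impossible. For this $C$ we have $V_C\ne0$ and $V_C(u)=0$. The derivative $V_C'$ of $V_C$ in $S_C$ satisfies
$$V_C'(u)=(|C|-2)\,e(u)\,G''(S)>0 .$$
Hence $V'_C+\lambda V_C$ is positive on $[0,1]$ for some $\lambda\in\mathbb R$. This remains true at nearby interior profiles. At such a profile, let the coalition change $S_C$ by $\lambda\delta^2/2\pm\delta$, choosing the sign by a fair coin. The mean gain is $\frac{\delta^2}{2}(V'_C+\lambda V_C)+o(\delta^2)$, which is positive under both outcomes for small $\delta$. ∎

This proof breaks down when $|\gamma|=1$, that is, when the mechanism adds up *odds*. That case contains a solution, and the solution extends to any number of outcomes.

**Proposition 5.5.** *Let $m,n\ge2$, and require reports to have full support. For $j<n$, put $r_{k,j}=p_{k,j}/p_{k,n}$ and $R_j=\sum_kr_{k,j}$. The contract function*
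$$\Pi_k(P;j)=-\exp(-R_j)\quad(j<n),\qquad \Pi_k(P;n)=\sum_{j<n}(1+r_{k,j})\exp(-R_j)$$
*is strictly proper, has payments in $[-1,n-1]$, and admits no randomized arbitrage.*

*Proof.* The payment bounds are immediate. Let $c=|C|$ and $x_j=\sum_{k\in C}r_{k,j}$. Under a belief with odds $\rho_j$, the coalition's expected total is a positive multiple of
$$\sum_{j<n}(c+x_j-c\rho_j)\exp(-R_j).$$
As a function of $x_j$, the $j$th term is uniquely maximized at $x_j=c\rho_j-c+1$. For $c=1$ this is strict properness. In general, any given reports maximize the coalition's expected total under the full-support belief with odds $\rho_j=(x_j+c-1)/c$. A randomized arbitrage would strictly increase that expectation. ∎

## 6. Continuous Contract Functions Admit Expected Arbitrage

We now drop the assumptions of smoothness and positive curvature.

**Theorem 6.1.** *Let $m\ge16$ and $n\ge2$. Every continuous strictly proper contract function admits a strict expected arbitrage.*

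The idea is to apply Lemma 4.2 at profiles where two pairs of experts are tied. Each tie forces the affine function $E$ in (6) to vanish at the tied belief, so two ties force $E=0$. This makes the payments of two other experts independent of each other's reports, and those two can then collude. Most of the work lies in doing this without derivatives.

*Proof of Theorem 6.1.* By restricting beliefs and reports to two outcomes, we may assume $n=2$. Suppose that $\Pi$ admits no strict expected arbitrage.

For a coalition $C$, with the other reports fixed, let $\sigma_C(z)\in\mathcal A$ be its total when all its members report $z$. Define
$$M_C(P)=\Big\{\mu\in\big[\min_{k\in C}p_k,\ \max_{k\in C}p_k\big]:\ \Pi_C(P)=\sigma_C(\mu)\Big\}.$$

**Lemma 6.2.**

*(a) $\sigma_C(z)$ is the tangent line at $z$ of a convex $C^1$ function.*

*(b) $M_C(P)$ is a nonempty compact interval, and $M_C$ has a closed graph.*

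*(c) Let $P$ and $Q$ agree outside $C$, and let $\mu\in M_C(P)$ and $\nu\in M_C(Q)$. Then $\Pi_C(Q)-\Pi_C(P)$ has a zero between $\mu$ and $\nu$. It is identically zero if $\mu=\nu$.*

*Proof.* Let $\Phi(t)=\sigma_C(t)(t)$. A coalition whose members all believe $t$ cannot gain, so $\Pi_C(Q;t)\le\Phi(t)$ for every choice of its reports. Thus $\Phi$ is convex with supporting lines $\sigma_C(z)$. These vary continuously, which proves (a).

Let $Y=\Pi_C(P)$, and let $a$ and $b$ be the smallest and largest beliefs in $C$. If the slope of $Y$ exceeds $\Phi'(b)$, then $Y(b)<\Phi(b)$, and $\sigma_C(b)-Y$ is positive on $[a,b]$. That would be a strict expected arbitrage. Likewise the slope is at least $\Phi'(a)$. So it equals $\Phi'(\mu)$ for some $\mu\in[a,b]$. Then $\sigma_C(\mu)-Y$ is a nonnegative constant, and it must be zero.

Hence $M_C(P)$ is nonempty. It is the zero set in $[a,b]$ of the nonnegative convex function $\Phi-Y$, so it is a compact interval. Its graph is closed by continuity. This proves (b).

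The difference in (c) is nonpositive at $\mu$ and nonnegative at $\nu$. It equals $\sigma_C(\nu)-\sigma_C(\mu)$. ∎

A *selection* at $P$ is a price system with $\mu_C\in M_C(P)$ for all $C$. A *box* is a set of profiles in which each report is either fixed or ranges over an open interval. A profile $P$ is *generic* in a box $B$ if, for every $C$, one of the following holds:

- $M_C(P)$ is a single point; or
- near $P$ in $B$, the total $\Pi_C$ does not depend on the reports of $C$.

**Lemma 6.3.**

*(a) Generic profiles are dense in every box.*

*(b) Let $P$ be generic in $B$, and let $Q,Q'\to P$ in $B$ while differing only in report $i$. If $C\ni i$, then every limit of scalar multiples of $\Pi_C(Q')-\Pi_C(Q)$ vanishes on $M_C(P)$.*

*(c) At every profile there is a selection for which every expert has a nonzero direction.*

*Proof.* (a) Let $F_{C,N}$ be the closed subset of $B$ on which $M_C$ has length at least $1/N$. By the Baire category theorem, the profiles that lie on the boundary of no $F_{C,N}$ are dense. If $M_C$ is not a point at such a profile, then a small box around it lies inside some $F_{C,N}$. With the reports outside $C$ fixed, distinct values of $\Pi_C$ have disjoint intervals $M_C$. So $\Pi_C$ takes finitely many values there, and by continuity it is constant.

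(b) If $M_C(P)$ is a point, this follows from Lemma 6.2(b) and (c). Otherwise the differences are eventually zero.

(c) At a generic profile of $(0,1)^m$, take any selection. By strict properness, changing $p_i$ changes $\Pi$. A limit of the normalized changes is a unit direction for $i$, by (b). For an arbitrary profile, approximate it by generic ones and pass to convergent subsequences of the selections and the unit directions. ∎

Let $B$ be a box in which the last four experts report $\frac13,\frac13,\frac23,\frac23$, and the other $m-4$ reports range over intervals with disjoint closures. We call these other experts *free*. The following analogue of Claim 4.6 is proved in Appendix B.

**Lemma 6.4.** *There is a dense open subset $O$ of $B$ on which no selection has an aligned set of six free experts.*

Since $m\ge16$, any $m-6$ experts include six free ones. So at each $P\in O$, Lemma 4.2 applies to the selection from Lemma 6.3(c), and the directions have the form (6).

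Suppose that experts $a$ and $b$ are tied at $u$. Then $\mu_{\{a\}}=\mu_{\{b\}}=\mu_{\{a,b\}}=u$. Thus $v_a-E$, $v_b-E$ and $v_a+v_b-E$ all vanish at $u$, and so $E(u)=0$. Using both ties gives $E=0$. It follows that $v_k(p_k)=0$ for every $k$. In particular:

$(\ast)$ At every $P\in O$ there is a selection for which the directions for expert 1 form a line, and each such direction satisfies $J_2(p_2)=0$.

We next integrate this equation. Fix a profile $P_0\in O$ that is generic in $B$. Choose a linear functional $\varphi$ on $\mathcal A^m$ that is nonzero on the line in $(\ast)$ at $P_0$. There are a constant $K$ and a box $B_0\subseteq O$ around $P_0$ such that
$$\|\Pi(Q')-\Pi(Q)\|\le K\,\big|\varphi(\Pi(Q')-\Pi(Q))\big|$$
whenever $Q,Q'\in B_0$ differ only in report 1. Otherwise Lemma 6.3(b) would give a unit direction at $P_0$ on which $\varphi$ vanishes.

Consider a segment in $B_0$ along which only $p_1$ varies. On it, $z=\varphi(\Pi)$ is continuous and injective, and $\Pi$ is a Lipschitz function of $z$. So $J=d\Pi/dz$ exists almost everywhere. Let $C\ni1$.

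- Where $M_C$ is a point, $J_C$ vanishes at that point, by Lemma 6.2.
- Where $M_C$ is not a point, $\Pi_C$ has one of countably many values. Each level set has only countably many isolated points, and at its other points $J_C=0$ whenever $J$ exists.

Thus, for almost every $z$, the derivative $J$ is a direction for expert 1 under every selection. By $(\ast)$, the Lipschitz function $\Pi_2(P;p_2)$ has derivative zero almost everywhere on the segment, so it is constant there.

By Lemma 6.2(a), $\Pi_2(P)$ is the tangent line of $p_2\mapsto\Pi_2(P;p_2)$. Therefore $\Pi_2$ does not depend on $p_1$ near $P_0$. Exchanging the roles of the two experts, $\Pi_1$ does not depend on $p_2$ near $P_0$.

So a small change of $p_1$ changes $\Pi_{\{1,2\}}$ exactly as it changes $\Pi_1$. By Lemma 6.3(b), a limit of the normalized changes is a nonzero affine function that vanishes both at $p_1$ and on $M_{\{1,2\}}(P_0)$. Hence $M_{\{1,2\}}(P_0)=\{p_1\}$. By symmetry it also equals $\{p_2\}$. Since $p_1\ne p_2$, this is a contradiction. ∎

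Theorem 6.1 also covers mechanisms in which the principal randomizes in secret, provided that the expected payments are continuous in the reports.

## 7. Future Directions

Our classification covers only two outcomes. With more outcomes, equations (5) have additional solutions built from skew-symmetric forms, and we do not know whether any of them come from contract functions.

**Question 7.1.** For $n\ge3$ and many experts, is every smooth arbitrage-free contract function with positive curvature generated by a convex function of a sum of transformed reports?

We have not optimized the thresholds 15 and 16. Our proof of Theorem 6.1 also uses continuity in an essential way, since a discontinuous contract function need not satisfy Lemma 6.2.

**Question 7.2.** Can a discontinuous strictly proper contract function be free of expected arbitrage for arbitrarily many experts?

## References

[Bri50] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78 (1950), 1–3.

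[CDPV14] Y. Chen, N. R. Devanur, D. M. Pennock and J. Wortman Vaughan. Removing arbitrage from wagering mechanisms. *EC* 2014, 377–394.

[CS11] S. Chun and R. D. Shachter. Strictly proper mechanisms with cooperating players. *UAI* 2011, 125–134.

[Edw24] J. Edwards. Strictly proper scoring mechanisms without expected arbitrage. arXiv:2409.07046, 2024.

[FPPW20] R. Freeman, D. M. Pennock, D. Peters and B. Waggoner. Preventing arbitrage from collusion when eliciting probabilities. *AAAI* 2020, 1958–1965.

[Fre83] S. French. *Group consensus probability distributions: a critical survey.* University of Manchester, 1983.

[NR22] E. Neyman and T. Roughgarden. Strictly proper contract functions can be arbitrage-free. *AAAI* 2022, 5150–5155. arXiv:2109.01308.

[Rob79] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

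[Sav71] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66 (1971), 783–801.

[Sel98] R. Selten. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics* 1 (1998), 43–61.

## A. Details Omitted from Section 4

*Proof of Lemma 4.3.* We shrink the open set whenever convenient, and first make the reports distinct. By regularity, $v_k-E$ in (6) is a nonzero multiple of $t-p_k$. So the $v_k$ are distinct and at most one is zero. Each ratio $\lambda_i/\lambda_l$ can therefore be read locally from nonzero functions $J^i_k$ and $J^l_k$. Hence we may take $\lambda_i$, $v_k$ and $E$ to be smooth.

Put $\omega=\sum_i\lambda_i\,dp_i$. Then (6) says
$$d\Pi_k=v_k\,\omega-\lambda_kE\,dp_k .$$
Applying $d$ and wedging with $\omega\wedge dp_k$ gives $v_k\,d\omega\wedge\omega\wedge dp_k=0$. Any three indices omit some $k$ with $v_k\ne0$, so $d\omega\wedge\omega=0$. By the Frobenius theorem, a nowhere-zero 1-form with this property is locally a nonzero function times an exact form $d\phi$. Rescaling the $\lambda_i$, $v_k$ and $E$, we may assume $\omega=d\phi$. Then
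$$dv_k\wedge d\phi=d(\lambda_kE)\wedge dp_k .$$
Wedging with $dp_k$, and separately with $d\phi$, shows that $v_k$ and $\lambda_kE$ are functions of $(p_k,\phi)$. In those two variables,
$$\frac{\partial v_k}{\partial p_k}=-\frac{\partial(\lambda_kE)}{\partial\phi}. \tag{8}$$
Since $dp_1$, $dp_2$ and $d\phi$ are independent, a quantity that is a function of $(p_k,\phi)$ for every $k$ is a function of $\phi$ alone. We use this fact three times.

If $E$ vanished on an open set, (8) would make $v_k$ a function of $\phi$ alone. This is impossible, since $v_k$ would also be a nonzero multiple of $t-p_k$. So assume $E\ne0$. The line spanned by $E$ is also spanned by each $\lambda_kE$, so it depends only on $\phi$. We may therefore assume $E(p_k)\ne0$ for all $k$.

Now $E$ is determined by its line and by the value $E(p_k)=v_k(p_k)$. So $E$ is a function of $(p_k,\phi)$ for every $k$, and hence of $\phi$ alone.

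It follows that $\lambda_k$ is a function of $(p_k,\phi)$. Equality of the mixed partial derivatives of $\phi$ gives $\lambda_l\,\partial_\phi\lambda_k=\lambda_k\,\partial_\phi\lambda_l$. So $\partial_\phi\log|\lambda_k|$ is the same for all $k$, and it depends only on $\phi$. Thus $\lambda_k=c(\phi)H_k'(p_k)$ for some functions $c$ and $H_k$. Rescaling once more, we may take $\phi=S:=\sum_kH_k(p_k)$ and $\lambda_k=H'_k$.

Write $\dot E=dE/dS$. Integrating (8) gives
$$v_k-E=A_k-H_k(p_k)\,\dot E,$$
where $A_k\in\mathcal A$ depends only on $S$. The left side is a nonzero multiple of $t-p_k$. Varying $p_k$ at fixed $S$ shows that $A_k$ and $\dot E$ are linearly independent, and that
$$H_k(p)=A_k(p)/\dot E(p).$$
A nonconstant ratio of affine functions determines its denominator up to scale, and $H_k$ does not depend on $S$. Hence $\dot E=h(S)\,e$ for a fixed $e\in\mathcal A$. We choose the sign of $e$ so that $h>0$.

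Take any $f$ independent of $e$. Then $H_k=w_kf/e$ up to an additive constant, which we absorb into $S$. Consequently $A_k=w_khf$, and $E=g(S)e+\beta f$ with $g'=h$. This is (7).

Finally, let $W=f'e-fe'$, a nonzero constant. Equation (7) gives
$$\kappa_k=\frac{W^2w_k^2\,h}{e(p_k)^3}, \tag{9}$$
so $e(p_k)>0$. ∎

*Proof of Lemma 4.4.* By Lemma 4.3, the open sets on which $\Pi$ has normal form cover a dense subset of $U$. Call them *patches*. We show that their parameters agree by expressing each parameter through derivatives of $\Pi$.

For each $k$, choose $l\ne k$ and define a smooth $\mathcal A$-valued function on $(0,1)^m$ by
$$e_k(t)=1-\frac{t-p_k}{3}\,\frac{\partial}{\partial p_k}\log\frac{\kappa_k}{\kappa_l}.$$
On each patch, (9) gives $e_k=e/e(p_k)$. So the line spanned by $e_k$ has derivative zero on a dense subset of $U$. It is therefore constant on $U$ and on its closure, and it is the same for all $k$. Let $e$ span this line. Since $e_k(p_k)=1$, we have $e(p_k)\ne0$ on the closure. By connectedness, we can choose the sign of $e$ so that all these values are positive.

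Normal form is preserved when $(e,f)$ is replaced by $(ae,\ bf+b'e)$ with $a>0$ and $b\neq0$. One replaces $(g,h,\beta)$ by
$$\big((g-\beta b'/b)/b,\quad ah/b^2,\quad a\beta/b^2\big).$$
It is also preserved when $(w,g,h,\beta)$ is replaced by $(cw,\ g/c,\ h/c^2,\ \beta/c)$ with $c\ne0$. So we may use the same $e$ and $f$ on every patch, and take $w_1=1$.

Now (9) with $k=1$ expresses $h$ as a smooth positive function near the closure of $U$. Let $\Gamma_k=\Pi_k(P;p_k)/e(p_k)$. On each patch, for distinct indices $1,k,l$, equation (7) gives
$$\frac{\partial\Gamma_k}{\partial y_1}=g+\beta y_k,\qquad
\frac{\partial^2\Gamma_k}{\partial y_1\partial y_l}=w_lh,\qquad
\frac{\partial^2\Gamma_k}{\partial y_1\partial y_k}=w_kh+\beta .$$
These equations express $w_l$, $\beta$ and $g$ as smooth functions near the closure of $U$. The functions $w_l$ and $\beta$ have derivative zero on a dense subset of $U$, so they are constant on $U$. By continuity, (7) holds throughout $U$. ∎

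*Proof of Lemma 4.5.* Let $\mathcal U$ be the open set of profiles that have a neighborhood in which the derivatives factor on a dense open subset. Let $U$ be a connected component of $\mathcal U$ that meets the given open set. By Lemma 4.4, $\Pi$ has normal form on $U$, with the given $e$ and with all $w_k=1$. It suffices to show that every point $P_0$ of the closure of $U$ in $(0,1)^m$ lies in $\mathcal U$. Then $U$ is both open and closed, so it is the whole cube.

The identities (7) and their derivatives hold at $P_0$ by continuity. Take distinct experts $k,l,r$ and a coalition $C$ with $k\in C$ and $l\notin C$. Near $P_0$, consider the smooth functions
$$d_{klr}=\det\Big(\frac{\partial\Pi_l}{\partial y_k},\frac{\partial\Pi_r}{\partial y_k}\Big),\qquad
d_{klC}=\det\Big(\frac{\partial\Pi_l}{\partial y_k},\frac{\partial\Pi_{C+l}}{\partial y_k}\Big).$$
Differentiate them at $P_0$ along $\partial/\partial y_l-\partial/\partial y_k$. The identity $dg=h\,dS$ implies $dh\wedge dS=0$, so $g$ and $h$ have derivative zero along this vector. In each determinant, the first argument has derivative $-he$ and the second has derivative zero. The coefficient of $f$ in the second argument is $h+\beta$ for $d_{klr}$, and $h+|C|(h+\beta)$ for $d_{klC}$.

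So if $h+\beta\ne0$ at $P_0$, every $d_{klr}$ has a nonzero gradient there. If $h+\beta=0$, every $d_{klC}$ does. In either case, all functions in one of the two families are nonzero on a dense open subset of a neighborhood of $P_0$.

If a triple $\{k,l,r\}$ were aligned for a price system satisfying (5), then $d_{klr}$ and some $d_{klC}$ would both vanish. Hence no triple is aligned on this dense open subset. Since $m-6\ge3$, Lemma 4.2 shows that the derivatives factor there. So $P_0\in\mathcal U$. ∎

## B. Details Omitted from Section 6

*Proof of Lemma 6.4.* Choose a separating point in each gap between the closures of consecutive free intervals. Suppose that six free experts are aligned at $\mu$, and let $s$ be a separating point between the lower three and the upper three. Then $\mu$ lies in $Z=[0,s]$ or in $Z=[s,1]$, and three of the experts have intervals disjoint from that $Z$.

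Accordingly, fix such a set $Z$ and such a triple, which we relabel $L=\{1,2,3\}$ with $p_1<p_2<p_3$. For each ordered pair $k\ne l$ in $L$, fix a coalition $C_{kl}$ that contains $k$ but not $l$. Put
$$N(P)=Z\cap\bigcap_{k\ne l}\big(M_{C_{kl}}(P)\cap M_{C_{kl}+l}(P)\big).$$
This is a compact interval, possibly empty, and $N$ has a closed graph. There are finitely many choices of these data. So it suffices to show that the closed set $\{P\in B:N(P)\ne\emptyset\}$ has empty interior in $B$.

Suppose that it contains a box $B'$ that is open in $B$. Take a generic $P\in B'$, a point $\mu\in N(P)$, and any selection at $P$.

Fix $k\in L$, and consider the segment obtained by increasing $p_k$ by at most $\delta$. Let $Q$ be a point of this segment that maximizes
$$\rho=\max_{l\in L}\|\Pi_l(Q)-\Pi_l(P)\|.$$
By strict properness, $\rho>0$. Let $J^k\in\mathcal A^L$ be a limit of $\big((\Pi_l(Q)-\Pi_l(P))/\rho\big)_{l\in L}$ along a sequence $\delta\to0$. Then $J^k\ne0$, and Lemma 6.3(b) gives $J^k_C(\mu_C)=0$ whenever $k\in C\subseteq L$. We claim that
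$$J^k_l(\mu)=0\qquad\text{for } l\in L\setminus\{k\}. \tag{10}$$

Write $C=C_{kl}$, so that $\Pi_l=\Pi_{C+l}-\Pi_C$. If $N(P)$ is not a single point, genericity makes both totals locally independent of $p_k$, and $J^k_l=0$.

So assume $N(P)=\{\mu\}$. Since $k\in C$, the maps $\sigma_C$ and $\sigma_{C+l}$ do not change along the segment. By Lemma 6.2(a), $\sigma_{C+l}(z)-\sigma_C(z)$ is the tangent line at $z$ of a $C^1$ function $\Psi$. This line equals $\Pi_l(Q')$ whenever $Q'$ is on the segment and $z\in N(Q')$.

Take $\nu\in N(Q)$. Every $z$ between $\mu$ and $\nu$ lies in $N(Q')$ for some $Q'$ on the segment. Indeed, the points where $N$ meets $[0,z]$ and the points where $N$ meets $[z,1]$ form two nonempty closed sets that cover the segment, so these sets intersect. Hence $|\Psi'(z)-\Psi'(\nu)|\le2\rho$ for all such $z$, and
$$\big|\Pi_l(Q;\mu)-\Pi_l(P;\mu)\big|=\Big|\int_\mu^\nu\big(\Psi'(z)-\Psi'(\nu)\big)\,dz\Big|\le2\rho\,|\nu-\mu| .$$
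Since $N$ has a closed graph, $\nu\to\mu$ as $\delta\to0$. This proves (10).

If $J^k_k$ were zero, each $J^k_l$ would vanish at the two distinct points $\mu$ and $\mu_{\{k,l\}}$, and $J^k$ would be zero. So $J^k_k$ is a nonzero multiple of $t-p_k$, and we can rescale $J^k$ so that $J^k_k(\mu)=1$.

For $k\in C\subseteq L$, the function $J^k_C$ now equals 1 at $\mu$ and 0 at $\mu_C$. Its slope is therefore $-r_C$, where $r_C=1/(\mu_C-\mu)$. Slopes are additive, so using $J^1$ and then $J^3$ gives
$$r_{\{1,2\}}+r_{\{1,3\}}-r_{\{1\}}=r_{\{1,2,3\}}=r_{\{1,3\}}+r_{\{2,3\}}-r_{\{3\}} .$$
Thus $r_{\{1,2\}}-r_{\{1\}}=r_{\{2,3\}}-r_{\{3\}}$. The function $z\mapsto1/(z-\mu)$ is strictly decreasing on $[p_1,p_3]$. Since $\mu_{\{1,2\}}\ge p_1$ and $\mu_{\{2,3\}}\le p_3$, the left side is at most 0 and the right side is at least 0. Both vanish, so $\mu_{\{1,2\}}=p_1$.

We have shown that $p_1\in M_{\{1,2\}}(P)$ for every generic $P\in B'$. By density and the closed graph, this holds throughout $B'$. Hence $\Pi_{\{1,2\}}(P)=\sigma_{\{1,2\}}(p_1)$ does not depend on $p_2$ in $B'$, and so $J^2_{\{1,2\}}=0$. This contradicts $J^2_{\{1,2\}}(\mu)=1$. ∎
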